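# Polynomial Global Convergence of Noisy Particle Gradient Descent with State-dependent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noisy particle gradient descent for a smooth convex function of a probability measure on the $d$-dimensional torus. With a common decreasing temperature, its worst-case error at time $t$ is at least of order $1/\log t$. We prove that changing only the noise gives a polynomial rate. Each particle receives a temperature that grows linearly with the excess of its potential over a high quantile. The error is then $\tilde O(t^{-1/(d+1)})$ for every objective, and $\tilde O(1/t)$ if the optimal potential is a Morse function. A small correction of the drift improves the general rate to $\tilde O(t^{-2/(d+2)})$, against a lower bound of order $t^{-2/(d-2)}$. The results hold for polynomially many particles, and the Euler discretization has polynomial complexity.

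**Keywords:** machine learning · mean-field Langevin dynamics · simulated annealing · state-dependent noise · first exit time

## 1 Introduction

Many tasks in machine learning amount to minimizing a convex function of a probability measure. Examples are the training of wide two-layer neural networks [7, 11], sparse deconvolution [6], and the fitting of a distribution in a kernel distance.

Noisy particle gradient descent is a basic algorithm for these tasks. It represents the measure by particles of equal weight, and moves each particle by a gradient step plus Gaussian noise. The objective is not convex in the positions of the particles, and the noise carries mass from one potential well to another.

The limit of many particles is called the mean-field Langevin dynamic. At a fixed temperature it converges exponentially to the minimizer of an entropy-regularized objective [5, 14], and there are versions of this result for finitely many particles and discrete time [3, 18]. However, the time scale is in general exponential in the inverse temperature [10]. For the unregularized objective, the best general guarantee known to us is the annealing rate $O(\log\log t/\log t)$ of Chizat [5]. Recent faster guarantees for Langevin training rely on special landscapes [15] or on a lower bound for the tangent kernel [20]. Methods that reweight, duplicate or relocate particles do have polynomial guarantees [1, 6, 17]. To our knowledge, it has remained open whether gradient descent with fixed weights and isotropic noise can have a polynomial rate for all smooth convex objectives.

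State-dependent noise has been studied for the minimization of a single function, which is the case of a linear objective. Fang, Qian and Gong [9] raise the temperature above a prescribed level of the function. Engquist, Ren and Yang [8] obtain an algebraic rate when the global minimizer is nondegenerate. Bolte, Miclo and Villeneuve [2] let the noise depend on the density of the particles, and prove the required functional inequality in dimension one. It is also known that a variance affine in the loss produces a power-law stationary density [4, 12, 21]. For a nonlinear objective, the potential moves with the particles, its minimum is unknown, and unequal temperatures destroy the usual free energy.

In this paper, we answer the question affirmatively by heating only a small fraction of the particles, namely those with the highest potential. Section 2 defines the dynamic and shows that it is almost reversible. In Section 3 we prove a Hardy-type inequality for power-law weights, and in Section 4 we use it to bound the first exit time from the set of suboptimal configurations. Section 5 contains the main result, Theorem 3, together with lower bounds. In Section 6 we pass to discrete time.

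## 2 Background and preliminaries on the heated dynamic

### 2.1 Background in machine learning

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $d\ge3$, and let $\mathbb H$ be a real Hilbert space. Let $\Phi:\mathbb T^d\to\mathbb H$ be smooth, and let $R:\mathbb H\to\mathbb R$ be smooth and convex. Suppose that $L$ bounds $\|\Phi\|$, $\|\nabla\Phi\|$, $\|\nabla^2\Phi\|$, $\|\nabla R(0)\|$ and $\|\nabla^2R\|$. For a probability measure $\mu$, the objective and its first variation, or *potential*, are
$$G(\mu)=R\Big(\int\Phi\,d\mu\Big),\qquad V_\mu(x)=\Big\langle\nabla R\Big(\int\Phi\,d\mu\Big),\Phi(x)\Big\rangle .$$
For a two-layer network, $\Phi(x)$ is the function computed by one neuron and $R$ is the risk. Weights in a box can be parametrized by the sines of the coordinates of $2\pi x$.

By compactness $G$ has a minimizer $\mu^*$. Write $V^*=V_{\mu^*}$. Then
$$G(\mu)-G(\mu^*)\le\int V_\mu\,d(\mu-\mu^*),\qquad \|V_\mu-V^*\|_{C^2}^2\le C\,\big(G(\mu)-G(\mu^*)\big).\tag{2.1}$$
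The first inequality is convexity. The second follows from the standard bound
$$R(m)-R(m^*)\ge\langle\nabla R(m^*),m-m^*\rangle+\tfrac1{2L}\|\nabla R(m)-\nabla R(m^*)\|^2$$
with $m=\int\Phi\,d\mu$ and $m^*=\int\Phi\,d\mu^*$, where the inner product is nonnegative by optimality.

For a configuration $\mathbf x=(x_1,\dots,x_N)$, put
$$\mu_{\mathbf x}=\frac1N\sum_i\delta_{x_i},\qquad V_{\mathbf x}=V_{\mu_{\mathbf x}},\qquad \Gamma(\mathbf x)=G(\mu_{\mathbf x})-G(\mu^*),$$
$$v_i=V_{\mathbf x}(x_i),\qquad g_i=(\nabla V_{\mathbf x})(x_i)=N\nabla_i\Gamma .$$
Noisy particle gradient descent with temperatures $T_i$ is
$$dX^i_t=-g_i(\mathbf X_t)\,dt+\sqrt{2T_i}\,dB^i_t,\qquad i=1,\dots,N,\tag{2.2}$$
where the $B^i$ are independent Brownian motions. Ordinary annealing takes $T_i=T(t)$.

We work under one of the following conditions. Each fixes a slope $\eta$ and an exponent $\kappa$.

- **(A$_k$)**, for $0\le k\le d$: the Hessian of $V^*$ has rank at least $d-k$ at every critical point. Set $\eta=2/(d-2)$ and $\kappa=k$.
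- **(A′)**: the minimizer $\mu^*$ can be chosen with a bounded density. Set $\eta=1$ and $\kappa=6$.

Condition (A$_d$) always holds, and (A$_0$) says that $V^*$ is a Morse function.

Positive constants $C,c$ may change from line to line. Under (A$_d$) they depend only on $d$ and $L$, except in Section 6. Otherwise they may depend on $G$. They never depend on $N$, on time, or on the parameters $\tau,p$ below. "Small" means smaller than such a constant, and $\tilde O$ hides such constants and logarithmic factors.

### 2.2 Preliminaries on the heated dynamic

Define functions on $\mathbb R$ by
$$S(y)=\log(1+e^y),\qquad\sigma=S',\qquad\theta=1+\eta S,\qquad\chi=\frac{\eta(S-\sigma)}{\theta}=1-\frac{1+\eta\sigma}{\theta}.$$
Since $(S-\sigma)'=\sigma^2$, we have $0<S-\sigma\le\sigma S$. Since $\sigma=1-e^{-S}$, we have $S\le\sigma(1+S)$. It follows that
$$\frac{\eta\sigma^2}{\theta^2}\le\chi'\le\eta,\qquad\chi\le\eta e^y,\qquad\chi\le C(1+y_+)^2\chi'.\tag{2.3}$$
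In particular $\chi$ increases from $0$ to $1$.

Fix a small base temperature $\tau$ and a fraction $p$ such that
$$\tau^{3d}\le p\le\tau,\qquad N\ge(p\tau)^{-2}.\tag{2.4}$$
We define a level $\lambda=\lambda(\mathbf x)$ and the temperatures by
$$\frac1N\sum_i\chi(y_i)=p,\qquad y_i=\frac{v_i-\lambda}{\tau},\qquad T_i=\tau\,\theta(y_i).\tag{2.5}$$
The first equation has a unique solution, which is smooth in $\mathbf x$. It is a smoothed $(1-p)$-quantile of the $v_i$, and $T_i=\tau+\eta(v_i-\lambda)_++O(\tau)$. We call (2.2) with the temperatures (2.5) the *plain dynamic*.

Some $i$ has $\chi(y_i)\le p<\chi(0)$, and some $j$ has $\eta e^{y_j}\ge p$. Hence
$$|\lambda|\le C,\qquad y_i\le C/\tau,\qquad\tau\le T_i\le C\qquad\text{for all }i.$$
The identity $\theta=1+\eta\sigma+\chi\theta$ now gives $\theta(y_i)\le C+C\chi(y_i)/\tau$. Averaging, and then using $y\le\theta(y)/\eta$ and (2.1), we get
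$$\frac1N\sum_i\theta(y_i)\le C,\qquad\Gamma(\mathbf x)\le\int(\lambda-V_{\mathbf x})\,d\mu^*+C\tau.\tag{2.6}$$

Next, $\nabla_iv_j=\delta_{ij}g_i+O(1/N)$, and (2.3) gives $\sum_j\chi'(y_j)\ge c\tau^2Np$. Differentiating (2.5) and using (2.4), we obtain
$$\nabla_i\lambda=\frac{\sum_j\chi'(y_j)\nabla_iv_j}{\sum_j\chi'(y_j)}=O(p),\qquad\tau\nabla_iy_i=g_i+O(p).\tag{2.7}$$

Let $\Psi(y)=\int_{-\infty}^y\chi$, and introduce the energy and the weight
$$H=\Gamma-p\lambda-\frac\tau N\sum_j\Psi(y_j),\qquad\pi=e^{-NH/\tau}.$$
The subtracted quantity is a smoothed form of the Rockafellar–Uryasev expression for a tail average [16]. By (2.5), the terms containing $\nabla_i\lambda$ cancel when $H$ is differentiated. Using also $0\le\Psi\le C\theta$ and (2.6), we find
$$|H-\Gamma|\le C\tau,\qquad N\nabla_iH=g_i-\sum_j\chi(y_j)\nabla_iv_j=(1-\chi(y_i))\,g_i+O(p).\tag{2.8}$$

The generator
$$\tilde{\mathcal A}u=\pi^{-1}\sum_i\operatorname{div}_i(\pi T_i\nabla_iu)$$
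is symmetric in $L^2(\pi)$. Since $\nabla_iT_i=\eta\sigma(y_i)g_i+O(p)$ and $\theta(1-\chi)=1+\eta\sigma$, its drift is
$$\tilde b_i=\nabla_iT_i-\theta(y_i)N\nabla_iH=-g_i+O\big(p\,\theta(y_i)\big).\tag{2.9}$$
Thus the plain dynamic is almost reversible. We call the diffusion generated by $\tilde{\mathcal A}$ the *corrected dynamic*. It has the same temperatures, but its drift involves second derivatives of $R$. Both dynamics are smooth and uniformly elliptic on $\mathbb T^{Nd}$, and the drift of each particle is bounded by $C$.

## 3 Property of the power-law weight

In this section, we prove the inequality for one particle on which the analysis rests. Put
$$\alpha=1+1/\eta,\qquad\ell=10d\log(1/\tau),\qquad a=\tau\ell .$$
Thus $\alpha=d/2$ under (A$_k$), and $\alpha=2$ under (A′). Integrals are over $\mathbb T^d$ unless indicated, and $|A|$ is the volume of a set $A$.

**Theorem 1.** *Let $V$ be smooth with $\|V\|_{C^2}\le M$, and let $|\lambda|\le M$. Put $F=\tau+(V-\lambda)_+$ and $A=\{V\le\lambda-a\}$. Suppose that either*

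*(i) $\alpha=d/2$, $\kappa=k\in\{0,\dots,d\}$, $\min V\le\lambda-3a$, and $|\{|\nabla V|\le r\}|\le Mr^{d-k}$ for all $r>0$; or*

*(ii) $\alpha=2$, $\kappa=6$, and $|A|\ge\tau/M$.*

*Then, for small $\tau$ and every smooth $u$,*
$$\int u^2F^{-\alpha}\le C\ell^{3+d/2}\tau^{-\kappa/2}\int|\nabla u|^2F^{1-\alpha}+\tau^{-2d}\int_Au^2.\tag{3.1}$$
*The constants depend only on $d$ and $M$.*

*Proof.* (i) Let $f=V-\lambda+3a$. Then $\min f\le0$, $f\le C$, and $A=\{f\le2a\}$. On $\{f\ge a\}$ we have $F\le f\le3\ell F$. Let
$$\varphi=u\cdot\min\{1,(f/a-1)_+\},\qquad I=\int_{f\ge a}\varphi^2f^{-d/2},\qquad Q=\int_{f\ge a}|\nabla\varphi|^2f^{1-d/2}.$$
The function $\varphi$ is Lipschitz, vanishes on $\{f\le a\}$, and equals $u$ outside $A$. Therefore
$$\int u^2F^{-d/2}\le(3\ell)^{d/2}I+\tau^{-d/2}\int_Au^2,\qquad Q\le2\int|\nabla u|^2F^{1-d/2}+Ca^{-1-d/2}\int_Au^2 .$$
Since $d+1<2d$, it suffices to prove
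$$I\le C\ell^3\tau^{-k/2}Q.\tag{3.2}$$

*Step 1: removing the region where $f$ is steep.* Let $I'=\int_{f\ge a}\varphi^2|\nabla f|^2f^{-1-d/2}$. Integrating $\operatorname{div}(\varphi^2f^{-d/2}\nabla f)$ gives
$$\frac d2I'=\int_{f\ge a}\big(\varphi^2\Delta f+2\varphi\nabla\varphi\cdot\nabla f\big)f^{-d/2}\le CI+I'+Q .$$
As $d\ge3$, we get $I'\le C_1I+2Q$ for some $C_1\ge1$. Let $W=\{f\ge a,\ |\nabla f|^2\le2C_1f\}$. The contribution to $I$ from outside $W$ is at most $I'/(2C_1)\le I/2+Q$. Hence
$$I\le2Q+2\int_W\varphi^2f^{-d/2}.\tag{3.3}$$

*Step 2: chaining over scales.* Call a cube *good* if its side $r$ is a power of $2$ in $[c\sqrt a,1]$, and if $f\le Cr^2$ and $|\nabla f|\le Cr$ at its center. Any fixed constants are allowed in this definition. Throughout a good cube $\square$ we have $f\le Cr^2$, with a larger constant. Writing $\varphi_\square$ for the mean, the Poincaré inequality gives
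$$r^{-d}\int_\square(\varphi-\varphi_\square)^2\le Cr^{2-d}\int_\square|\nabla\varphi|^2\le CQ.\tag{3.4}$$
If $r<1$, the concentric cube of side $2r$ is also good. By (3.4), the two means differ by at most $C\sqrt Q$. After at most $C\ell$ doublings we reach the whole torus, so
$$\Big|\varphi_\square-\int\varphi\Big|\le C\ell\sqrt Q .$$
A minimizer of $f$ is the center of a good cube, of side comparable to $\sqrt a$, on which $f\le a$ and so $\varphi=0$. Thus $|\int\varphi|\le C\ell\sqrt Q$. Consequently, every good cube satisfies
$$r^{-d}\int_\square\varphi^2\le C\ell^2Q.\tag{3.5}$$

*Step 3: counting cubes.* Fix a constant $C_2\ge\max f$. For $r=1,\frac12,\frac14,\dots$, let
$$W_r=W\cap\{C_2r^2/4<f\le C_2r^2\}.$$
This set is empty unless $r\ge c\sqrt a$, so there are at most $C\ell$ relevant scales. Tile the torus by cubes of side $r$. Each cube that meets $W_r$ is good and lies in $\{|\nabla V|\le Cr\}$. There are therefore at most $Cr^{-k}\le C\tau^{-k/2}$ such cubes. By (3.5), each contributes at most $C\ell^2Q$ to $\int_{W_r}\varphi^2f^{-d/2}$. Summing over cubes and scales in (3.3) proves (3.2).

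(ii) With $\bar u=\int u$, we have $|A|\bar u^2\le2\int_Au^2+2\int(u-\bar u)^2$. The Poincaré inequality gives
$$\int u^2\le\frac C{|A|}\Big(\int|\nabla u|^2+\int_Au^2\Big).$$
Since $\tau\le F\le C$ and $|A|\ge\tau/M$, we obtain
$$\int u^2F^{-2}\le C\tau^{-3}\Big(\int|\nabla u|^2F^{-1}+\int_Au^2\Big),$$
which implies (3.1). ∎

**Remark 1.** For $\alpha=d/2$, the measure $F^{-d/2}dx$ and the form $\int|\nabla u|^2F^{1-d/2}$ are the volume and the Dirichlet energy of the metric $dx^2/F$. The inverse noise covariance is also treated as a Riemannian metric in [4]. The slope $\eta=2/(d-2)$ makes every dyadic scale around a nondegenerate minimum contribute equally, which is why no power of $\tau$ is lost when $k=0$.

## 4 First exit time from the suboptimal configurations

In this section, we show that the system is very unlikely to remain suboptimal for long, or to increase its objective while it is suboptimal. Set
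$$K=\ell^{d+3}\tau^{-\kappa/2},\qquad p=\begin{cases}\tau/K&\text{for the plain dynamic},\\ \tau&\text{for the corrected dynamic},\end{cases}\qquad\gamma=\frac pK.\tag{4.1}$$
For small $\tau$, these values of $p$ satisfy the first part of (2.4).

**Theorem 2.** *Assume (A$_k$) or (A′). There is $\delta>0$, with $\delta=\infty$ under (A$_d$) or (A′), such that the following holds for either dynamic. Let $\tau$ be small and $N\ge(p\tau)^{-2}$. Suppose that $\mathbf X_0$ has a smooth density $\rho_0$ with $\int\rho_0^2\le e^{N\ell}$.*

*(i) The density of $\mathbf X_t$ satisfies $\int\rho_t^2\le e^{N\ell}$ for all $t$.*

*(ii) Let $D=\{4a<\Gamma<\delta\}$. For $0\le s<t$ and real $\Gamma_1,\Gamma_2$,*
$$\mathbb P\big[\Gamma(\mathbf X_s)\le\Gamma_1,\ \mathbf X_{[s,t]}\subset D,\ \Gamma(\mathbf X_t)\ge\Gamma_2\big]\le\exp\Big\{N\Big(\ell+\frac{\Gamma_1-\Gamma_2}{2\tau}-\gamma(t-s)\Big)\Big\}.\tag{4.2}$$

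*Proof.* (i) We follow the argument of Nash [13]. Let $b_i$ be the drift and $n=Nd$. The forward equation is
$$\partial_t\rho=\sum_i\operatorname{div}_i\big(T_i\nabla_i\rho+(\nabla_iT_i-b_i)\rho\big).$$
Since $T_i\ge\tau$ and $|\nabla_iT_i-b_i|\le C$,
$$\frac d{dt}\int\rho^2\le-\tau\int|\nabla\rho|^2+\frac{CN}\tau\int\rho^2.\tag{4.3}$$
The number of $\xi\in\mathbb Z^n$ with $|\xi|^2\le n\tau^{-4}$ is at most
$$e^n\Big(\sum_{j\in\mathbb Z}e^{-\tau^4j^2}\Big)^n\le(8\tau^{-2})^n\le\tfrac12e^{N\ell}.$$
Every Fourier coefficient of $\rho$ has modulus at most $1$. If $\int\rho^2\ge e^{N\ell}$, at least half of $\int\rho^2$ therefore comes from higher frequencies, and $\int|\nabla\rho|^2\ge n\tau^{-4}\int\rho^2$. The right side of (4.3) is then negative. This proves (i).

(ii) We need two lemmas.

**Lemma 1.** *The number $\delta$ can be chosen so that, for all $\mathbf z\in D$, the pair $(V_{\mathbf z},\lambda(\mathbf z))$ satisfies the hypotheses of Theorem 1 with $M\le C$.*

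*Proof of Lemma 1.* Write $V=V_{\mathbf z}$. By (2.6),
$$\int(\lambda-V)\,d\mu^*\ge4a-C\tau\ge3a .$$
Hence $\min V\le\lambda-3a$. Moreover, $\lambda-V\le a$ outside $A$ and $\lambda-V\le C$ on $A$, so $\mu^*(A)\ge ca$. Under (A′) this gives $|A|\ge c\tau$.

It remains to bound $|\{|\nabla V|\le r\}|$ under (A$_k$). The bound is trivial for $k=d$, so let $k<d$. At a critical point of $V^*$, choose orthonormal coordinates $(x',x'')\in\mathbb R^{d-k}\times\mathbb R^k$ in which the block $\nabla^2_{x'}V^*$ is invertible.

If $V$ is sufficiently close to $V^*$ in $C^2$, then on a small fixed ball $\nabla^2_{x'}V$ differs from this block by at most half its least singular value. On that ball,
$$|\nabla_{x'}V(x',x'')-\nabla_{x'}V(\tilde x',x'')|\ge c|x'-\tilde x'| .$$
So each slice of $\{|\nabla V|\le r\}$ with $x''$ fixed has diameter at most $Cr$, and the volume of this set in the ball is at most $Cr^{d-k}$. Finitely many such balls cover the critical set of $V^*$, and outside them $|\nabla V|\ge c$. By (2.1), the required closeness holds if $\delta$ is small. ∎

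Let $\mathcal A$ be the generator of the dynamic under consideration. Below, norms and inner products are those of $L^2(\pi)$.

**Lemma 2.** *For $u\in C_c^\infty(D)$, we have $-\langle\mathcal Au,u\rangle\ge N\gamma\|u\|^2$.*

*Proof of Lemma 2.* We apply Theorem 1 to one particle at a time, as is done with logarithmic Sobolev inequalities in [3]. Let
$$w(y)=\exp\Big(-\int_0^y(1-\chi)\Big).$$
The function $\chi$ is integrable at $-\infty$, and $1-\chi(y)=\frac{1+\eta}{1+\eta y}+O(e^{-y})$ for $y\ge0$. Thus $w$ is comparable to $e^{-y}$ for $y\le0$, and to $(1+y)^{-\alpha}$ for $y\ge0$. In particular,
$$\chi w\le C(1+y_+)^{-\alpha},\qquad\theta w\ge c(1+y_+)^{1-\alpha},\qquad w\ge ce^{-y}.\tag{4.4}$$

Fix $\mathbf z\in D$ and $i$. Consider the fiber on which $x_i$ varies and $x_j=z_j$ for $j\ne i$. By (2.7) and (2.8),
$$\big|\nabla_i\log\big(\pi/w(y_i)\big)\big|\le Cp/\tau\le C .$$
So, on the fiber, $\pi$ is a constant multiple of $w(y_i)$ up to a factor in $[c,C]$. On the fiber we also have $\|V_{\mathbf x}-V_{\mathbf z}\|_\infty\le C/N$ and $|\lambda(\mathbf x)-\lambda(\mathbf z)|\le Cp$. Hence
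$$\Big|y_i-\frac{V_{\mathbf z}(x_i)-\lambda(\mathbf z)}\tau\Big|\le C .$$
Let $F$ and $A$ be formed from $(V_{\mathbf z},\lambda(\mathbf z))$. Then $F/\tau$ is comparable to $1+(y_i)_+$, and $w(y_i)\ge ce^\ell=c\tau^{-10d}$ on $A$. Multiplying (3.1) by $\tau^\alpha$ and using (4.4), we obtain
$$\int\chi(y_i)u^2\pi\,dx_i\le C\ell^{-d/2}K\int T_i|\nabla_iu|^2\pi\,dx_i+C\tau^{8d}\int u^2\pi\,dx_i .$$
This inequality is trivial on fibers that do not meet $D$.

Integrate over the other coordinates and sum over $i$. By (2.5), the left side becomes exactly $Np\|u\|^2$. Since $C\tau^{8d}\le p/2$,
$$\mathcal E(u):=\sum_i\int T_i|\nabla_iu|^2\pi\ \ge\ c\,\ell^{d/2}N\gamma\|u\|^2.\tag{4.5}$$
For the corrected dynamic, $-\langle\mathcal Au,u\rangle=\mathcal E(u)$, and the lemma follows.

For the plain dynamic, (2.9) gives $\mathcal A=\tilde{\mathcal A}+\sum_ie_i\cdot\nabla_i$ with $|e_i|\le Cp\,\theta(y_i)$. By (2.6) and (4.1),
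$$\sum_i\frac{|e_i|^2}{T_i}\le\frac{CNp^2}\tau=CN\gamma .$$
Young's inequality gives $-\langle\mathcal Au,u\rangle\ge\frac12\mathcal E(u)-CN\gamma\|u\|^2$. For small $\tau$, the lemma again follows from (4.5). ∎

Let $P^D_t$ be the semigroup of the diffusion killed at its first exit from $D$. On a smooth subdomain with compact closure in $D$, Lemma 2 and the energy identity for the Dirichlet problem bound the norm of the killed semigroup by $e^{-N\gamma t}$. Exhausting $D$ gives $\|P^D_t\|\le e^{-N\gamma t}$.

By the Markov property and the Cauchy–Schwarz inequality, the probability in (4.2) is
$$\int_{\Gamma\le\Gamma_1}\rho_s\,P^D_{t-s}\mathbf 1_{\{\Gamma\ge\Gamma_2\}}\le\Big(\int_{\Gamma\le\Gamma_1}\frac{\rho_s^2}\pi\Big)^{1/2}e^{-N\gamma(t-s)}\Big(\int_{\Gamma\ge\Gamma_2}\pi\Big)^{1/2}.$$
By (i) and (2.8), the product of the two square roots is at most
$$\exp\Big\{N\Big(\frac\ell2+C+\frac{\Gamma_1-\Gamma_2}{2\tau}\Big)\Big\}.$$
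Since $C\le\ell/2$ for small $\tau$, this proves (4.2). ∎

**Remark 2.** The gain in (4.5) is linear in the heated fraction $p$, while the loss from irreversibility is quadratic in $p$. Defining $\lambda$ as a quantile keeps this fraction fixed at every configuration, so the gain always dominates.

## 5 Convergence rate: asymptotic order

We now lower the base temperature in stages. The particles start independent and uniform on $\mathbb T^d$. Stage $j\ge0$ uses $\tau_j=2^{-j}\tau_0$ and the corresponding values $\ell_j,a_j,p_j,\gamma_j$. Under (A$_k$), stage $0$ uses the values for (A$_d$). The stages have lengths
$$s_0=\frac{\ell_0}{\tau_0\gamma_0},\qquad s_j=\frac{10\ell_j}{\gamma_j}\quad(j\ge1),$$
and we write $t_J=s_0+\dots+s_J$. Define
$$\beta=\kappa+1\ \text{ for the plain dynamic},\qquad\beta=\frac\kappa2+1\ \text{ for the corrected dynamic}.$$

**Theorem 3.** *Assume (A$_k$) or (A′), and fix a small $\tau_0$. Let $J\ge1$ and $N\ge\max_{j\le J}(p_j\tau_j)^{-2}$. With probability at least $1-e^{-N}$, we have $\Gamma(\mathbf X_t)\le25a_j$ throughout stage $j$ for every $1\le j\le J$, and*
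$$G(\mu_{\mathbf X_t})-\min G\le C\,t^{-1/\beta}(\log t)^{2d+8}\qquad\text{for all }2\le t\le t_J.\tag{5.1}$$
*In particular, accuracy $\epsilon$ is reached in time $\tilde O(\epsilon^{-\beta})$. It suffices to take $N=\tilde O(\epsilon^{-\kappa-4})$ for the plain dynamic and $N=\tilde O(\epsilon^{-4})$ for the corrected dynamic.*

*Proof.* Consider one stage $j$, measure time from its beginning, and omit the index on $\tau,\ell,a,\gamma$. Put $b=\max\{\sup\Gamma,6a\}$ if $j=0$, and $b=20a$ otherwise. Recall that $\delta=\infty$ in stage $0$. For small $\tau_0$,
$$b\ge6a,\qquad b+5a<\delta,\qquad\gamma s_j\ge b/(2\tau).$$
Theorem 2 applies in every stage, by its part (i) and because $\ell_j$ increases with $j$.

Divide the stage into at most $e^\ell$ intervals of length at most $\tau$, and call their endpoints *grid times*. We discard three kinds of events.

(a) *The oscillation of $\Gamma(\mathbf X_t)$ on a given interval exceeds $a$.* The drift of $\Gamma(\mathbf X_t)$ is bounded by $C$. By (2.6), its martingale part has quadratic variation at rate $2N^{-2}\sum_iT_i|g_i|^2\le C\tau/N$. The exponential martingale inequality bounds the probability of this event by $2e^{-cN\ell^2}\le2e^{-N\ell}$.

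(b) *For given grid times $s<t$ and $\Gamma_1\in\{6a,b\}$, we have $\Gamma(\mathbf X_s)\le\Gamma_1$, $\mathbf X_{[s,t]}\subset D$ and $\Gamma(\mathbf X_t)\ge\Gamma_1+4a$.* By (4.2), this has probability at most $e^{-N\ell}$.

(c) *We have $\Gamma(\mathbf X_0)\le b$, and the path stays in $D$ for the whole stage.* By (4.2) with $\Gamma_2=4a$, this has probability at most $e^{-N\ell}$.

Over all stages, the discarded events have total probability at most $\sum_jCe^{-(N-2)\ell_j}\le e^{-N}$.

Suppose that none of them occurs and that $\Gamma(\mathbf X_0)\le b$. We show by induction that $\Gamma(\mathbf X_t)\le b+4a$ at each grid time $t$. If this holds at the earlier grid times, then (a) gives $\Gamma\le b+5a<\delta$ on $[0,t]$. There is nothing to prove if $\Gamma(\mathbf X_t)\le6a$.

Otherwise, let $s$ be the last earlier grid time with $\Gamma(\mathbf X_s)\le6a$, or let $s=0$ if there is none. By (a), $\Gamma>5a$ on $[s,t]$, so $\mathbf X_{[s,t]}\subset D$. By (b), we get $\Gamma(\mathbf X_t)<10a\le b+4a$ in the first case, and $\Gamma(\mathbf X_t)<b+4a$ in the second. This completes the induction.

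At the final grid time, (c) excludes the second case. Thus $\Gamma\le b+5a$ throughout the stage, and $\Gamma\le10a$ at its end. Since $10a_j\le20a_{j+1}$, the next stage starts with the required bound. This proves the first assertion.

For $j\ge1$ we have $s_j\le10\ell_j^{2d+7}\tau_j^{-\beta}$ and $s_{j+1}\ge2s_j$. If the total time $t$ lies in stage $j$, then
$$1/\tau_{j-1}\le t\le s_0+2s_j\le Cs_j .$$
Hence $\ell_j\le C\log t$ and $\tau_j^\beta\le C\ell_j^{2d+7}/t$, which gives (5.1). Stage $0$ is covered by enlarging $C$. For the last assertions, take the least $J\ge1$ with $25a_J\le\epsilon$. ∎

**Remark 3.** For the plain dynamic, Theorem 3 gives the rate $\tilde O(t^{-1/(d+1)})$ for every objective, uniformly over the class with given $d$ and $L$. It gives $\tilde O(1/t)$ under (A$_0$), and $\tilde O(t^{-1/7})$ under (A′). The last two exponents do not depend on the dimension. The constants and the powers of the logarithm do, and we do not claim a bound polynomial in $d$.

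We next show that ordinary annealing has no polynomial worst-case rate, and that the general exponent must depend on $d$. Both examples are linear objectives $G(\mu)=\int V\,d\mu$, obtained with $\mathbb H=\mathbb R$, $\Phi=V$ and $R(m)=m$.

**Theorem 4.** *Let the particles start uniformly on $\mathbb T^d$, and let $t$ be large. The constants below depend only on $d$.*

*(i) There is a linear objective with $L=1$ such that (2.2), with any common deterministic temperature that is positive, nonincreasing and piecewise smooth, satisfies*
$$\mathbb E\,\Gamma(\mathbf X_t)\ge c/\log t .$$

*(ii) Let $\bar T\ge1$. There is a linear objective with $L=1$ such that*
$$\mathbb E\,\Gamma(\mathbf X_t)\ge c\,(\bar Tt)^{-2/(d-2)}$$
*for every system $dX^i=b_i\,dt+\sqrt{2T_i}\,dB^i$ with adapted coefficients, in which $0\le T_i\le\bar T$ and $b_i=0$ whenever $\nabla V(X^i)=0$.*

*Proof.* (i) Choose a smooth $U\ge0$ on the circle that vanishes exactly on two disjoint closed arcs $I_1,I_2$. We can arrange that $\|U\|_{C^2}\le\frac12$, and that for some $c_1>0$ the component $O\supset I_2$ of $\{U<c_1\}$ satisfies $\bar O\cap I_1=\emptyset$ and $U'\ne0$ on $\bar O\setminus I_2$. Let $0\le\psi\le1$ be smooth, equal to $0$ on $I_1$ and to $1$ on $\bar O$. Put
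$$\epsilon=\frac{c_1}{8\log t},\qquad V=U+\epsilon\psi,$$
viewed as a function of the first coordinate. Then $\min V=0$, and $V\ge\epsilon$ on $O$.

The function $e^{-V/T(s)}$ is nonincreasing in $s$ and is annihilated by the forward operator at time $s$. By the maximum principle, the density of a particle at time $s$ is at least $e^{-V/T(s)}$. Let $t'=\sup\{s\le t:T(s)\ge\epsilon\}$, with $t'=0$ if the set is empty. At time $t'$, the first coordinate lies in $I_2$ with probability at least $|I_2|/e$.

Between times $t'$ and $t$, on $O$, the generator applied to $\phi=e^{U/(2\epsilon)}$ is at most
$$\phi\Big(C-\frac{(U')^2}{4\epsilon}\Big)\le Ce^{c_1/(4\epsilon)},$$
because the bracket is negative where $U\ge c_1/2$. On $\partial O$ we have $\phi=e^{c_1/(2\epsilon)}$. By Dynkin's formula, a particle in $I_2$ at time $t'$ leaves $O$ before time $t$ with probability at most $Cte^{-c_1/(4\epsilon)}=C/t$. Hence $\mathbb E\,V(X_t^i)\ge c\epsilon$.

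(ii) Let $\psi\ge0$ be a fixed nonzero smooth function supported in the unit ball, with $\|\psi\|_{C^2}\le1$. For $r<1/4$ let $V(x)=-r^2\psi(x/r)$. A particle outside the ball $B(0,r)$ has excess potential $cr^2$.

Until it reaches this ball, a particle has no drift. By the Dambis–Dubins–Schwarz theorem, it is a time-changed Brownian motion with uniform initial law, and its clock at time $t$ is at most $2\bar Tt$.

After hitting $B(0,r)$, a Brownian motion spends an expected time of at least $cr^2$ in $B(0,2r)$ during the next $r^2$ units of time. By stationarity, its expected total time there up to $2\bar Tt+r^2$ is at most $C\bar Ttr^d$. The hitting probability is therefore at most $C\bar Ttr^{d-2}$. This is at most $\frac12$ for $r=c(\bar Tt)^{-1/(d-2)}$, which proves (ii). ∎

**Remark 4.** Part (ii) applies to both of our dynamics. Indeed, for a linear objective, $g_i=0$ implies $\nabla_iv_j=0$ for all $j$, and hence $\tilde b_i=0$. The best worst-case time to reach accuracy $\epsilon$ in this class therefore lies between $\epsilon^{-(d/2-1)}$ and $\epsilon^{-(d/2+1)}$, up to constants and logarithms. We do not know whether the exponent $d+1$ of the plain dynamic can be reduced to $d/2+O(1)$.

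## 6 Convergence rate: from continuous to discrete

In this section, we transfer Theorem 3 to an algorithm. Divide each stage into equal steps of length $h_j\le h$. In stage $j$, iterate
$$Z^i_{m+1}=Z^i_m+h_j\,b_i(\mathbf Z_m)+\sqrt{2h_jT_i(\mathbf Z_m)}\;\xi^i_m,\tag{6.1}$$
where the $\xi^i_m$ are independent standard Gaussian vectors. Here $b_i=-g_i$ for the plain dynamic and $b_i=\tilde b_i$ for the corrected one, and the initial law is uniform. Compared with ordinary noisy gradient descent, a plain step needs only the values $v_i$ and the solution of the monotone scalar equation (2.5). Constants may now depend on higher derivatives of $\Phi$ and $R$.

**Theorem 5.** *Assume (A$_k$) or (A′). For every small $\epsilon$, one can choose $J$, $N$ and $h$ so that the last iterate of (6.1) satisfies $\mathbb E\,\Gamma\le3\epsilon$, and the total number of particle updates is at most $C\epsilon^{-C_0(\kappa+1)}$. Here $C_0$ is an absolute constant.*

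*Proof.* Take the least $J\ge1$ with $25a_J\le\epsilon$, and the least $N$ allowed by Theorem 3. Then
$$\mathbb E\,\Gamma(\mathbf X_{t_J})\le\epsilon+Ce^{-N}\le2\epsilon .$$
We compare the two processes through the backward equation, as in [19]. In this proof, $P\ge1$ denotes a quantity of the form $CN^{m}$ with an absolute exponent $m$.

In every stage, $1/\tau\le N$ and $1/p\le N$. The derivatives of $\chi$ and $\theta$ of each positive order are bounded. Repeated differentiation of (2.5) divides only by $\tau$ and by $\sum_j\chi'(y_j)\ge c\tau^2Np$. Hence $T_i$, $b_i$, $\Gamma$ and their derivatives up to order two are bounded by $P$.

Let $u(t,\mathbf x)=\mathbb E[\Gamma(\mathbf X_{t_J})\mid\mathbf X_t=\mathbf x]$. This function is smooth within each stage, its spatial derivatives are continuous across stages, and $(\partial_t+\mathcal A)u=0$.

We bound its derivatives uniformly in time by Bernstein's method. For $r\ge0$, let $q_r$ be the sum of the squares of all spatial derivatives of $u$ of order $r$. For $r=1,2$, the commutator of $\mathcal A$ with a derivative of order $r$ involves derivatives of orders $1,\dots,r+1$, with coefficients bounded by $P$. Since $T_i\ge1/N$, Young's inequality gives
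$$(\partial_t+\mathcal A)q_r\ge N^{-1}q_{r+1}-P\sum_{1\le s\le r}q_s,\qquad r=0,1,2.$$
With $\omega=1/(2NP)$, it follows that
$$(\partial_t+\mathcal A)(q_0+\omega q_1+\omega^2q_2)\ge0 .$$
By the maximum principle, this combination is bounded by its maximum at time $t_J$. So the first two derivatives of $u$ are bounded by $P$ on $[0,t_J]$.

Let $\mathbf Z_t$ be the continuous interpolation of (6.1), with coefficients frozen at the last step time $\underline t$. By Itô's formula,
$$\mathbb E\,\Gamma(\mathbf Z_{t_J})-\mathbb E\,\Gamma(\mathbf X_{t_J})=\mathbb E\int_0^{t_J}\sum_i\Big[\big(T_i(\mathbf Z_{\underline t})-T_i(\mathbf Z_t)\big)\Delta_iu+\big(b_i(\mathbf Z_{\underline t})-b_i(\mathbf Z_t)\big)\cdot\nabla_iu\Big]dt,$$
where the derivatives of $u$ are evaluated at $(t,\mathbf Z_t)$. For $h\le1$ we have $\mathbb E|\mathbf Z_t-\mathbf Z_{\underline t}|\le C\sqrt{Nh}$. The difference is therefore at most $Pt_J\sqrt h$.

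Choose $h=(\epsilon/(Pt_J))^2$. Then $\mathbb E\,\Gamma(\mathbf Z_{t_J})\le3\epsilon$, and the number of particle updates is at most $N(t_J/h+J+1)$. Since $N=\tilde O(\epsilon^{-\kappa-4})$ and $t_J=\tilde O(\epsilon^{-\kappa-1})$, the theorem follows. ∎

**Remark 5.** The cost is $\epsilon^{-O(d)}$ for every objective, and $\epsilon^{-O(1)}$ under (A$_0$) or (A′). We have not optimized $C_0$, and we do not claim an improvement over methods that reweight or relocate particles.
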